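# Rounding Instantaneous Fractional Flows Over Time with Small Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

A quickest transshipment with zero transit times can be taken to be stationary, but it is then fractional. Fleischer and Orlin round a basic stationary flow to $T$ integral waves of the same cost in $O(n)$ time. In their solution, the cumulative flow on an arc can drift from its stationary value by order $T$. How small can this *lag* be made?

We show that a basic stationary flow on $k$ terminals has a rounding with lag at most $\lceil\log_2 k\rceil$. After $O(n)$ preparation, any requested wave is produced in $O(n)$ time. The bound is best possible up to a constant factor, even on a path.

We then remove the assumption that the flow is basic. Every stationary flow on $m$ arcs with integral arc totals has a rounding with lag $O(\log^{3/2}m\,(\log\log m)^{O(1)})$, whatever the value of $T$. This second result is an existence theorem, and relies on the thin tree theorem of Anari and Oveis Gharan.

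## 1 Introduction

When demands exceed what a network can carry at once, flow must be sent in waves. If transit times are zero, there is an optimal solution that sends the same fractional wave in every period [7, 8]. It uses each arc, and serves each sink, at a steady rate.

Indivisible goods require integral waves. Fleischer and Orlin [8] obtain them with no loss in time or cost, but steadiness is lost. A sink that should receive half a unit per period may receive nothing for half of the horizon. In this paper, we strengthen their rounding theorem so that the integral solution follows the stationary one at all times.

### 1.1 The Model

The network has $n$ nodes, $m$ arcs, integer capacities, and integer demands $\gamma_v$ summing to zero. The $k$ nodes with $\gamma_v\ne0$ are *terminals*. Arc costs are convex, linear between consecutive integers, and the same in each period.

A *stationary flow* with integer horizon $T$ is a static flow $f$ that obeys the capacities and has net inflow $\gamma_v/T$ at each node $v$. We always assume that $Tf$ is integral. The flow is *basic* if its fractional arcs form a forest.

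Add a root, and an arc carrying $\gamma_v/T$ (possibly negative) from each terminal $v$ to the root. This turns $f$ into a circulation $x$. Throughout, circulations may have entries of either sign. A *rounding* is a sequence of integral circulations $g(1),\dots,g(T)$ with
$$\lfloor x\rfloor\le g(t)\le\lceil x\rceil,\qquad \sum_{t=1}^T g(t)=Tx .$$
A rounding obeys the capacities, meets all demands, and needs no intermediate storage. It has the same cost as the stationary flow, because each cost function is linear on the range used. Its *lag* is
$$\max_{0\le t\le T}\Big\|\sum_{s\le t}g(s)-tx\Big\|_\infty .$$
The root arcs are included, so the lag also measures how far any terminal is ahead of or behind schedule.

Our starting point is the following result.

**Theorem 1.1 (Fleischer and Orlin [8])** *Among the quickest transshipments there is one of minimum cost that is a basic stationary flow. Every basic stationary flow has a rounding, which can be described in $O(n)$ time.*

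Their procedure rounds each arc up on one circular interval of time. An arc with fractional part $1/2$ therefore has lag at least $T/8$.

### 1.2 Our Contribution

In Section 2 we keep the hypothesis of Theorem 1.1 and obtain lag at most $\lceil\log_2k\rceil$ (Theorem 2.1). Thus every feasible instance has an integral, quickest, minimum cost solution with this lag. It requires no flow computations beyond those of [8]. Some instances require lag $\Omega(\log k)$ (Theorem 2.2).

In Section 3 we treat stationary flows that need not be basic. Making a flow basic changes its arc totals, which is not acceptable when those totals are prescribed or carry costs of their own. We prove that a rounding with lag $O(\log^{3/2}m\,(\log\log m)^{O(1)})$ always exists (Theorem 3.6). The idea is to fix the rarely used arcs first and let the frequently used arcs absorb the errors.

We do not give a polynomial time algorithm for this general case. Its upper and lower bounds remain a factor $\log^{1/2+o(1)}m$ apart.

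### 1.3 Related Work

The existence of roundings, with no bound on lag, follows from the integer decomposition theorem of Baum and Trotter [4]. Repeated halving gives lag $\lceil\log_2T\rceil$, a folklore argument that we recall in Lemma 3.1.

The published bounds we know for general flows that do not involve $T$ are polynomial in the size of the network. The Steinitz lemma [10] gives $O(m)$, and its recent sharp Euclidean form [14] also gives a polynomial bound. For crossbar switches, Chang, Chen, and Huang [6] obtain bounds polynomial in the number of ports. Rosenblum, et al. [15] do so for rates that vary online.

Constant lag is possible in more special settings. Tijdeman [18] achieves lag below one when a single item is chosen per period. Mendoza-Cadena, et al. [13] achieve this for matroids with constant rates. Arndt, Moseley, and Pruhs [2] give a polynomial time algorithm for matroids with a larger constant.

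Section 2 reorders waves of the kind constructed in [8], in the manner of the van der Corput sequence. The lower bound is an application of Schmidt's theorem [16].

Section 3 borrows several tools. The hyperbolic cosine potential is due to Spencer [17]. Lemma 3.4 combines an online Steiner forest rule in the style of Berman and Coulston [5], the exponential weights of Aspnes, et al. [3], and thin trees [1]. Our comparison of two minimizers is a case of the ripple property of Granot and Veinott [9]. For standard facts on electrical networks, see [12].

## 2 Rounding a basic stationary flow

In this section, we describe $T$ waves and then choose their order. Arithmetic operations, including integer division, take unit time.

### 2.1 Describing the waves

Root each tree of the forest of fractional arcs, counting isolated nodes as trees. List the terminals $v_1,\dots,v_k$ in preorder, tree by tree. Put
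$$s_i=(\gamma_{v_1}+\dots+\gamma_{v_i})\bmod T,\qquad s_0=s_k=0 .$$

The terminals below a tree arc $e$ are consecutive, say $v_{a+1},\dots,v_b$. If $e$ points downward, conservation gives
$$x_e\equiv (s_b-s_a)/T\pmod 1 .$$
If $e$ points upward, exchange $a$ and $b$. The same congruence holds for the root arc of $v_i$, with $(a,b)=(i-1,i)$.

For $y\in\{0,\dots,T-1\}$, let $\psi_y(s)=\mathbf 1[y<s]-s/T$. On tree arcs and root arcs define
$$w_y(e)=x_e+\psi_y(s_b)-\psi_y(s_a),\tag{1}$$
and on other arcs let $w_y(e)=x_e$. Each value is an integer at distance less than one from $x_e$, and $\sum_y w_y=Tx$.

Each $w_y$ is a circulation. Indeed, terminal $v_i$ absorbs an extra $\psi_y(s_i)-\psi_y(s_{i-1})$, and each tree arc carries the total extra amount absorbed below it. This total is zero over a whole tree, whose demand is a multiple of $T$.

Thus the waves $w_y$, in any order, form a rounding.

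### 2.2 Ordering the waves

To *merge* sequences of lengths $T_1$ and $T_2$, interleave them so that, of the first $t$ terms, exactly $\lfloor tT_1/(T_1+T_2)+1/2\rfloor$ come from the first sequence.

The numbers $s_i$ cut $[0,T)$ into at most $k$ cells, and $w_y$ depends only on the cell of $y$. We order a range of cells recursively. A single cell is listed in increasing order. Otherwise we divide the cells into a lower and an upper half, order both halves, and merge.

For example, let $T=8$, with cells $A=[0,4)$, $B=[4,6)$, and $C=[6,8)$. Increasing order gives $AAAABBCC$. Dividing first at $4$ gives $ABACABAC$.

**Theorem 2.1** *A basic stationary flow on $k\ge2$ terminals has a rounding with lag at most $\lceil\log_2k\rceil$. Given the forest of fractional arcs, it is described in $O(n)$ time. The arcs rounded up in any given period can then be listed in $O(n)$ time.*

**Proof:** Consider a range $[a,b)$ whose recursion has depth $h$, and a cell boundary $s\in[a,b]$. We claim that among its first $t$ terms, the number below $s$ differs from $t(s-a)/(b-a)$ by at most $h/2$.

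This is clear for $h=0$. Otherwise let the range be divided at $c$, and suppose that $s\le c$. The lower half supplies $t'$ terms, where $t'$ is within $1/2$ of $t(c-a)/(b-a)$. By induction, the count is within $(h-1)/2$ of $t'(s-a)/(c-a)$. Since $(s-a)/(c-a)\le1$, the claim follows. If $s>c$, apply the same argument to the terms that are at least $s$.

The full recursion has depth at most $\lceil\log_2k\rceil$. By (1), the cumulative error on an arc is a difference of two such counting errors. This gives the lag bound.

One traversal finds all $s_i$ and all pairs $(a,b)$. To find the cell used in period $t$, follow one branch of the recursion, using the merge formula to choose the half and the position within it. With linear time median selection, this takes $O(k+k/2+\cdots)=O(k)$ time. Then evaluate (1). ∎

### 2.3 A matching lower bound

Schmidt [16] proves that there is a constant $c>0$ with the following property. For any $p$ points in $[0,1)^2$, some box $[0,a)\times[0,b)$ contains a number of points that differs from $pab$ by at least $c\log p$.

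**Theorem 2.2** *There are unit capacity paths with $k$ terminals on which every rounding of the unique quickest stationary flow has lag $\Omega(\log k)$.*

**Proof:** Take the path $v_0\to\dots\to v_p$, where $p=k-1$. Give $v_0$ supply $p$ and every other node demand one. The quickest horizon is $p$. A rounding sends one unit in each period $s$ to a sink $v_{\pi(s)}$, where $\pi$ is a permutation.

If the lag is $D$, the arcs of the path give
$$\big|\#\{s\le t:\pi(s)\le i\}-ti/p\big|\le D\qquad(0\le t,i\le p).$$
Hence the points $((s-1)/p,(\pi(s)-1)/p)$ have error at most $D+2$ in every box. So $D\ge c\log p-2$. ∎

## 3 Rounding an arbitrary stationary flow

Discard isolated nodes. Let $N=O(m)$ bound the numbers of nodes and arcs after the root is added, and assume that $N$ exceeds a sufficiently large constant. Write $L=\log_2N$. We use three known results.

* **Integrality.** Every circulation $y$ is a convex combination of at most $N+1$ integral circulations lying between $\lfloor y\rfloor$ and $\lceil y\rceil$. To *round* $y$ is to choose one of them.
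* **Splitting off** (Lovász [11]). In an undirected multigraph with even degrees, the edges at any node can be split off in pairs while preserving the edge connectivity between every two other nodes.
* **Thin trees** (Anari and Oveis Gharan [1]). There is $\theta=(\log\log N)^{O(1)}$, with $\theta\ge1$, such that every $K$-edge-connected multigraph on at most $N$ nodes has a spanning tree containing at most a $\theta/K$ fraction of every cut.

### 3.1 Separating the rates

**Lemma 3.1** *Let $x$ be a circulation with $0\le x\le1$ and $Tx$ integral. It has a rounding with lag at most $\lceil\log_2T\rceil$. If all its nonzero entries lie in $[\delta,1-\delta]$, where $0<\delta\le1/2$, it has a rounding with lag $O(\log(1/\delta))$.*

**Proof:** Suppose that integral cumulative flows are fixed at times $a<b$, and that their difference lies between $0$ and $b-a$ on every arc. At time $\lfloor(a+b)/2\rfloor$, round their linear interpolation. Both subintervals inherit the property, because the bounds involved are integers. The new error exceeds the larger endpoint error by at most one. Recursing from $[0,T]$ proves the first claim.

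For the second, cut the horizon into intervals with lengths between $\lceil2/\delta\rceil$ and twice that, or keep it whole if it is shorter. Round $tx$ at their endpoints. The required property holds on each interval, and we recurse as before. ∎

We now divide $x$ into three parts. By integrality, some integral circulation between $\lfloor x\rfloor$ and $\lceil x\rceil$ is within $1-1/(N+1)$ of $x$: take the one of largest coefficient. Subtract it, and reverse the arcs that become negative. We may thus assume
$$0\le x\le1-\frac1{N+1}.$$
By Lemma 3.1, we may also assume $T>N^2$. Put
$$M=80N^5,\qquad T'=\Big\lfloor \frac{T}{4(N+1)}\Big\rfloor\ge \frac{T}{10N}.$$

Decompose $Tx$ into at most $N$ directed cycles with positive integer multiplicities. A cycle has *scale* $s$ if its multiplicity lies in $[M^s,M^{s+1})$. It is *heavy* if $M^{s+2}>T'$, and *light* otherwise.

Give the heavy cycles $T-2T'$ periods. Their nonzero arc rates lie in $[\delta,1-\delta]$ for $\delta=1/(10NM^2)$, so they can be rounded with lag $O(L)$. Give $T'$ periods to the light cycles of even scale, and $T'$ periods to those of odd scale.

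Merging two sequences of $0$–$1$ circulations gives lag at most the sum of their lags plus $1/2$. It therefore suffices to round each light part.

Let $Z\ne0$ be the sum of the cycles, with multiplicities, in one light part. Let $G$ be its support, with node set $V$. List its scales as $s_1>\dots>s_J$. Consecutive scales differ by at least two.

Let $E_j$ consist of the arcs on cycles of scale at least $s_j$, with $E_0=\emptyset$. *Level $j$* is the set $B_j=E_j\setminus E_{j-1}$. Then
$$M^{s_j}\le Z_a\le NM^{s_j+1}\qquad(a\in B_j).\tag{2}$$

For an arc set $A$, let $W(A)$ be the space of circulations supported on $A$. The graph $G/A$ has one node for each connected component of $(V,A)$, and keeps all arcs outside $A$. Loops count as simple cycles.

### 3.2 Spreading corrections over the arcs

Given positive resistances $r$, the *energy* of a flow $y$ is $\sum_a r_ay_a^2$. Write $|r|=\sum_a r_a$.

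**Lemma 3.2** *Let $S$ be a spanning forest of $G$, and let $e_1,\dots,e_p$ be distinct arcs outside $S$. Suppose that, for each $i$, every circulation on $S\cup\{e_1,\dots,e_i\}$ with unit flow on $e_i$ has energy at least $\rho>0$. Then $p\le3|r|/\rho$.*

**Proof:** Consider the Gram determinant of the $p$ fundamental cycles in the energy inner product. By Gram–Schmidt, it is at least $\rho^p$. The matrix of these cycles is totally unimodular, so Cauchy–Binet bounds the determinant by
$$\sum_{|I|=p}\prod_{a\in I}r_a\le \frac{|r|^p}{p!}\le\Big(\frac{3|r|}{p}\Big)^p. \qquad ∎$$

Refine the sets $E_j$ to a chain $\emptyset=A_0\subset A_1\subset\dots\subset E_J$ in which each $A_i\setminus A_{i-1}$ is a simple directed cycle of $G/A_{i-1}$. This is possible because every arc of $E_j$ lies on a directed cycle within $E_j$. Call these differences *ears*, and choose an arc $e_i$ from each. The other arcs form a spanning forest whose restriction to each $A_i$ is a spanning forest of $A_i$.

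**Lemma 3.3** *There are circulations $h_i\in W(A_i)$ with $h_i(e_i)=1$ and $\|h_i\|_\infty\le1$ such that $\sum_i h_i(a)^2\le6L$ for every arc $a$.*

**Proof:** Fix $r$, and choose each $h_i$ of minimum energy subject to $h_i\in W(A_i)$ and $h_i(e_i)=1$. Every cycle in a flow decomposition of $h_i$ uses $e_i$, so $\|h_i\|_\infty\le1$.

By Lemma 3.2, the $p$th largest of these energies is at most $3|r|/p$. Hence
$$\sum_a r_a\sum_i h_i(a)^2\le6L|r|.$$
The left side is linear in $r$ and convex in the $h_i$, which range over a compact convex set. The minimax theorem gives the result. ∎

### 3.3 Splitting the flow on a level

Call the components of $(V,E_{j-1})$ the *blocks* of level $j$. Let $H_j$ be the graph with the blocks as nodes and $B_j$ as arcs. A *lift* of a circulation of $H_j$ is a member of $W(E_j)$ that agrees with it on $B_j$. We want to halve circulations of $H_j$ so that the rounding errors have small lifts.

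In each component of $(V,E_j)$, choose a block with the most nodes as the *core*. Deleting the nodes of the core leaves connected pieces. A *bridge* is one such piece together with the arcs joining it to the core, or a single arc of $B_j$ with both ends in the core. The nodes of a bridge that lie in the core are its *attachments*.

A block that is not a core has at most half the nodes of its component. So each arc belongs to a bridge on at most $L+1$ levels.

A *frame* for level $j$ partitions the bridges at each core into *packs*. Each pack $P$ is given a vector $\beta_P\ge0$ on the arcs. It is also given a rooted tree in each block it meets, whose nodes include the ends in that block of all arcs of $P\cap B_j$. The edges of these trees need not be arcs of $G$. A *subtree* consists of a node and all its descendants. We require the following property.

> **(F)** Let $y$ be a circulation of $H_j$ supported on $P$, with $\|y\|_\infty\le1$. Suppose its net inflow to every subtree lies in $[-1,1]$. Then $y$ has a lift that is bounded in absolute value by $\beta_P$ and vanishes on the blocks that $y$ does not meet.

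**Lemma 3.4** *There are a number $\lambda=\Theta(1/L)$, with $\lambda\le1/(16L)$, and a random frame for each level, such that always $\beta_P\le2\theta$ and the numbers*
$$\kappa_j(a)=\ln\mathbf E\exp\Big(\frac{\lambda}{2\theta^2}\sum_{P}\beta_P(a)^2\Big)$$
*satisfy $\sum_j\kappa_j(a)\le4$ for every arc $a$. Here $P$ ranges over the packs of level $j$.*

**Proof:** We first connect the attachments of each bridge by flows of small energy. We then replace these connections by thin trees.

*Pairs.* Build a spanning forest $S$ greedily, level by level. Within a level, consider first the arcs with no end in a core. Each arc of $B_j\setminus S$ with an end in a core has a fundamental cycle meeting that core in a path. The ends of this path form a *pair*. Ignore pairs whose ends coincide. Connecting the ends of every pair connects all attachments of each bridge.

*Buying links.* Fix positive resistances $r$. On level $j$ we buy unit electrical flows, called *links*, inside the cores. Let $\sigma_j(a)$ be the sum of the squares of their values on $a$. The current resistance of $a$ on this level is $r_a\exp(\lambda\sigma_j(a))$.

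Distance means effective resistance within a core, under the current resistances. It is a metric, and it only increases during a level. To *join* two nodes, buy a link between them unless the links of this level already connect them.

Choose $\rho_0>0$ below all positive initial distances. Process the pairs in turn. For a pair $\{v,v'\}$, try $\rho=\rho_0,2\rho_0,4\rho_0,\dots$ as follows.

* If their distance is at most $\rho$, join them and go to the next pair.
* Otherwise treat each end in turn. Join it to a *$\rho$-center* of this core and level within distance $\rho$, if there is one. If there is none, declare it a $\rho$-center, with the other end as its *partner*.

No link is bought at $\rho_0$. A link bought at $\rho$ has current energy at most $\rho$, and joins two components of the link graph that each contain a $(\rho/2)$-center. So there are no more such links than $(\rho/2)$-centers. There are at most $2N$ links in all.

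*Counting centers.* Once all levels are processed, put
$$r_a^+=r_a+r_a\sum_j\big(\exp(\lambda\sigma_j(a))-1\big).$$
This dominates every resistance used. We claim that the total number of $\rho$-centers is $O(|r^+|/\rho)$.

Measure distance using $r^+$, and consider one core on one level. Its $\rho$-centers are more than $\rho$ apart, and each is more than $\rho$ from its own partner. Each partner is at distance less than $\rho/2$ from at most one center. A graph of outdegree at most one is 3-colorable. We can therefore choose a set $U$ containing at least a third of the centers, all of whose partners are at least $\rho/2$ from $U$.

Let $X$ consist of $U$ and its partners. Reduce the core to the equivalent electrical network on $X$. By Foster's theorem, the sum over its edges of conductance times effective resistance is $|X|-1<2|U|$. Every edge meeting $U$ has effective resistance at least $\rho/2$. Hence the weighted degrees of the nodes of $U$ sum to at most $8|U|/\rho$.

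At least half of these nodes have weighted degree at most $16/\rho$. Each such node has resistance at least $\rho/16$ to the rest of $X$ shorted together. Select the arcs that define their pairs; these arcs are distinct.

Do this for every core, and list the selected arcs by level. Consider a circulation on $S$ and an initial segment of the list, with unit flow on the last arc. It is a combination of fundamental cycles. Its restriction to that arc's core has imbalance $\pm1$ at the corresponding center, and is balanced outside $X$. So its energy is at least $\rho/16$. Lemma 3.2 now proves the claim.

*Averaging.* The number of links bought at $\rho$ or above is $O(|r^+|/\rho)$. Thus the $p$th largest energy at purchase is $O(|r^+|/p)$, and these energies sum to $O(L|r^+|)$.

A link has entries in $[-1,1]$, so it raises the total resistance by at most $2\lambda$ times its energy. Hence $|r^+|-|r|=O(\lambda L|r^+|)$. Taking $\lambda$ to be a small enough constant times $1/L$ gives
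$$\sum_a r_a\sum_j\big(\exp(\lambda\sigma_j(a))-1\big)\le|r|.$$
Such an outcome exists for every positive $r$. By the separating hyperplane theorem, some distribution over outcomes satisfies
$$\sum_j\mathbf E\big[\exp(\lambda\sigma_j(a))-1\big]\le2\qquad\text{for every }a.\tag{3}$$

*Building the frame.* Given an outcome, consider a connected component $X$ of the link graph on the attachments of a core. The bridges attached to $X$ form a pack $P$. Let $\alpha_P(a)$ be the largest absolute value on $a$ of a link in $X$, or zero if there is no link. Every cut of the core that separates $X$ has $\alpha_P$-capacity at least one.

Replace each core arc $a$ by $2\lceil N\alpha_P(a)\rceil$ undirected edges, and split off all nodes outside $X$. This leaves a $2N$-edge-connected multigraph on $X$, and enlarges no cut. Use a thin tree of this multigraph as the tree of $P$ in the core. The number of its edges across any cut of the core is at most the capacity of that cut under
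$$\beta_P(a)=\theta\big(\alpha_P(a)+1/N\big).$$
The imbalances in (F) can be routed on the tree with at most one unit per edge. By the max-flow min-cut theorem, they can also be routed in the core within $\beta_P$, using arcs in either direction.

In the other blocks of $P$, use ordinary spanning trees. Put $\beta_P=1$ on the bridges of $P$, and $\beta_P=0$ outside these bridges and their core. Then (F) holds.

Finally, $\sum_P\beta_P(a)^2/(2\theta^2)$ is at most $\sigma_j(a)+1/N$ on core arcs, and at most $1/2$ on bridge arcs. By (3),
$$\sum_j\kappa_j(a)\le2+\lambda+\lambda(L+1)/2\le4. \qquad ∎$$

The *throughput* of a block is the total flow entering it in $H_j$, including loops.

**Lemma 3.5** *Let $d$ be a nonnegative integral circulation of $H_j$ supported on a pack $P$. Then $d=d'+d''$ for nonnegative integral circulations whose throughputs differ by at most one at each block, and such that $(d'-d'')/2$ has a lift bounded by $\beta_P$.*

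**Proof:** Replace each block by two copies of its tree. Direct the first toward its root and the second away from its root, and add an arc from the first root to the second. Let each arc of $P\cap B_j$ run from the second copy of its tail to the first copy of its head.

Then $d$ extends to an integral circulation. Round half of it to obtain $d'$, and let $d''=d-d'$. The error $d'-d/2$ is at most $1/2$ in absolute value on each arc, on the total entering each subtree, and on the total leaving each subtree. This gives the claim on throughputs, and (F) gives the lift. ∎

### 3.4 Scheduling the cycles

We schedule $Z$ in continuous time $[0,1]$, starting with level $J$. Put
$$\eta=\frac{\sqrt\lambda}{2\theta},\qquad q_1=\lceil\log_2(5N^3M)\rceil,\qquad q=q_1+\lceil L\rceil .$$
Then $q=O(L)$ and $5N^4M\le2^q\le20N^4M$.

We measure an error vector $\varepsilon$ by
$$\Phi_\omega(\varepsilon)=\sum_a\omega_a\cosh(\eta\varepsilon_a).$$
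For $|z|\le1/2$ we have $\exp(z-z^2)\le1+z$. Consequently, if $|w_a|\le b_a\le1/(2\eta)$ and $\omega'_a=\omega_a\exp(-\eta^2b_a^2)$, then
$$\Phi_{\omega'}(\varepsilon+w)\le\Phi_\omega(\varepsilon)+\nabla\Phi_\omega(\varepsilon)\cdot w.\tag{4}$$

All weights start at $\exp(4q+2)$. They will decrease, but we check below that they remain at least one. Let $\Phi_0=N\exp(4q+2)$.

At each stage there is a set $A$ of *free* arcs. A *checkpoint* is a pair $(\tau,Y)$, where $Y$ is a circulation that is integral outside $A$ and satisfies $\Phi_\omega(Y-\tau Z)\le\Phi_0$. Every checkpoint therefore has
$$\|Y-\tau Z\|_\infty\le D:=\frac{\ln(2\Phi_0)}{\eta}=O(\theta L^{3/2}).\tag{5}$$
Since $N$ is large, $D\le N$.

We maintain a sequence of checkpoints from $(0,0)$ to $(1,Z)$. Between levels, consecutive checkpoints are related in one of two ways.

* In a *rest*, time advances and $Y$ is unchanged outside $A$.
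* In a *jump*, time is unchanged, and outside $A$ the flow $Y$ increases by one simple directed cycle of $G/A$.

No two jumps are adjacent. When level $j$ begins, $A=E_j$, and every rest has length at least
$$\ell_j=\min\{1,\,2N/M^{s_j}\}.$$
Initially all arcs are free and there is one rest. Level $j$ is processed in three steps.

**Step 1: Make the level integral.** Cut each rest into intervals with lengths in $[\ell_j,2\ell_j)$, using linear interpolation. The new points are checkpoints by convexity.

Now remove the ears of level $j$ from $A$, last ear first. Suppose $A=A_i$. At each checkpoint, replace $Y$ by the member of $Y+W(A_i)$ that minimizes the potential. The gradient is then orthogonal to $W(A_i)$.

At every checkpoint except the second one of a jump, add $\xi h_i$, with $|\xi|\le1/2$, to make $Y(e_i)$ integral. Conservation in $G/A_{i-1}$ then makes $Y$ integral on the whole ear. The checkpoints $(0,0)$ and $(1,Z)$ do not change.

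Consider a jump along a cycle $C$, with minimizers $Y^-$ and $Y^+$. A flow decomposition of $Y^+-Y^-$ on $A_i$ contains no cycle. Otherwise, by strict convexity, that cycle would have positive inner product with the difference of the two gradients. Each component of $(V,A_i)$ has at most one unit of supply, because $C$ is simple. Hence $|Y^+(e_i)-Y^-(e_i)|\le1$.

Extend $C$ to a simple directed cycle $C'$ of $G/A_{i-1}$, by inserting a directed path along the ear if necessary. After rounding $Y^-$ as above, add $\xi'h_i$ to $Y^+$ so that their difference on $e_i$ equals $C'(e_i)$. Here $|\xi'|\le3$. By conservation, the difference equals $C'$ everywhere outside $A_{i-1}$.

Multiply each weight $\omega_a$ by $\exp(-9\eta^2h_i(a)^2)$. The linear term in (4) vanishes, so all points remain checkpoints.

At the end of this step, $A=E_{j-1}$. Across each interval, the increase of $Y$ on $B_j$ is an integral circulation $d$ of $H_j$, and $Y$ is unchanged outside $E_j$. By (2) and (5),
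$$0\le d_a\le4N^2M+2N\le5N^2M .$$
If $\ell_j=1$, nonnegativity holds because the interval is $[0,1]$.

**Step 2: Halve the intervals $q$ times.** In each round, every interval is bisected and its circulation $d$ is divided between the halves. We first describe the permitted divisions for a given frame.

In the first $q_1$ rounds, consider the restriction of $d$ to each pack. It is balanced at every block other than the core, so it is a circulation. Apply Lemma 3.5, naming the parts so that $d'$ has at least as much core throughput as $d''$. Let $w_P$ be the resulting lift.

At each core, match the packs of odd core throughput in pairs, leaving at most one over. Take the vector $w_P-w_{P'}$ for each matched pair, and $w_P$ for every other pack. Call these vectors $z_1,\dots,z_p$.

Add $\sum_i\pm z_i$ to the average of the two endpoints. For any choice of signs, this divides $d$ into nonnegative integral circulations and halves each throughput, up to rounding. Throughputs start at no more than $5N^3M$. So after $q_1$ rounds, each $d$ is a sum of node-disjoint simple directed cycles of $H_j$.

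In each remaining round, divide these cycles into two sets of nearly equal size. Each cycle lies in one bridge and has a lift by (F). These lifts have disjoint supports. Use a single vector $z_1$, equal to half the difference of the sums of the lifts in the two sets. After these rounds, each interval has at most one cycle.

In both kinds of round,
$$\|z_i\|_\infty\le4\theta\le\frac1{2\eta},\qquad \eta^2\sum_i z_i(a)^2\le\frac{\lambda}{2\theta^2}\sum_P\beta_P(a)^2.\tag{6}$$

It remains to choose a frame and signs for each interval. The weights after the round will be $\omega'_a=\omega_a\exp(-\kappa_j(a))$. For the random frame of Lemma 3.4, put
$$\omega''_a=\omega'_a\exp\Big(\frac{\lambda}{2\theta^2}\sum_P\beta_P(a)^2\Big),$$
so that $\mathbf E\,\omega''=\omega$. By convexity, the average of the endpoints has potential at most $\Phi_0$ under $\omega$. Choose a frame for which this also holds under $\omega''$.

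Starting from the weights $\omega''$, add the vectors $\pm z_i$ one at a time. Apply (4) with $b=|z_i|$, choosing each sign to make the linear term nonpositive. By (6), the resulting weights are at least $\omega'$. Thus the midpoint is a checkpoint under $\omega'$. Existing checkpoints remain valid because $\omega'\le\omega$.

**Step 3: Create the jumps.** An interval with no cycle is a rest. Replace an interval with one cycle by a rest, a jump at its midpoint, and another rest.

To obtain the two new checkpoints, move a copy of each endpoint to the middle time. When time changes by $\Delta$, add $\Delta Z'$ to $Y$, where $Z'\in W(E_{j-1})$ is the part of $Z$ formed by the cycles of scale greater than $s_j$. The error changes on each arc by at most
$$2\ell_j2^{-q}\cdot NM^{s_j+1}\le1/N .$$
Multiplying all weights by $\exp(-1/N)$ makes the new points checkpoints.

Every rest now has length at least
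$$\ell_j2^{-q-1}\ge\frac{M^{-s_j}}{40N^4M}=\frac{2N}{M^{s_j+2}}.\tag{7}$$
For $j>1$ this is at least $\ell_{j-1}$, so the next level can begin.

Finally, we check the weights. Over all levels, the logarithm of a weight falls by at most $54\eta^2L\le1$ in Step 1, by Lemma 3.3. It falls by at most $4q$ in Step 2, by Lemma 3.4, and by at most one in Step 3. So every weight remains at least one.

**Theorem 3.6** *Every stationary flow $f$ on $m$ arcs with $Tf$ integral has a rounding with lag $O(\log^{3/2}m\,(\log\log m)^{O(1)})$. The constants are absolute.*

**Proof:** Apply the construction to a light part $Z$. After level 1, no arc is free. Each jump is a simple directed cycle of $G$, and $Y$ is constant on each rest. By linear interpolation, (5) holds at every time.

Since the cycles are light, (7) shows that the jumps are at least $1/T'$ apart. Send the cycle that jumps at time $\tau$ in period $\lceil\tau T'\rceil$. These periods are distinct, and we obtain a rounding of $Z/T'$ with lag at most $D$.

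Merge the two light parts and the heavy part as in Section 3.1. The resulting lag is at most $2D+O(L)=O(\theta L^{3/2})$. ∎

## 4 Continuing traffic

Neither upper bound depends on $T$, so both apply to traffic that continues indefinitely at constant real rates.

Approximate a real circulation $x$ by rational circulations with the same floors and ceilings. These are basic if $x$ is. Round each one, and repeat its rounding periodically. There are only finitely many possible waves, so a diagonal argument gives an infinite sequence that follows $x$ within the same bound.

For example, every $n\times n$ doubly stochastic matrix $X$ admits a sequence of permutation matrices whose first $t$ terms sum to $tX$, up to an error of $\log^{3/2+o(1)}n$ in every entry, for all $t$.
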